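# Exact Finite-State Approximation of Context-Free Grammars for Regular Languages of Bounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

No algorithm converts every context-free grammar for a regular language into an equivalent finite automaton. We show that one number supplies all the missing information. The *depth* of a language is the largest number of irreversible changes of syntactic class that can occur while a string is read. We prove that if a context-free grammar generates a regular language, then the size of the minimal automaton is bounded by a computable function of the grammar and the depth. The grammar may be ambiguous and self-embedding. Hence a class of grammars for regular languages admits an exact, always terminating approximation algorithm if and only if depth is computably bounded on that class. We also prove that a context-free language is regular if and only if its syntactic monoid is torsion and has no infinite descending chain of principal right ideals. Both results rest on a computable bound for the finitely generated torsion subgroups of that monoid. We give no explicit growth rate for these bounds.

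## 1 Motivation

A finite-state approximation of a context-free grammar (CFG) $G$ is *sound* if it accepts all of $L(G)$, and *exact* if it also accepts nothing else. Pereira and Wright [14] proposed an ideal for approximation algorithms: be exact whenever $L(G)$ is regular. They noted that a theorem of Ullian [22] puts this ideal out of reach. They then proved their own algorithm exact for grammars assembled from left-linear and right-linear components.

This leaves open how much of the ideal can be attained. The standard counterexamples are very special. Meyer and Fischer [11] obtain an uncomputable gap between grammar size and automaton size from cofinite languages. Their automata are large because they must follow one very long excluded string, and no step along that string can be undone.

An automaton may be large for a quite different reason: it may compute in a large group, where every step can be undone. Short presentations define finite groups of uncomputably large order, so one might expect short ambiguous grammars to do the same.

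We prove that they cannot. Once the number of irreversible steps is bounded, the grammar gives a computable bound on the whole automaton. This determines the classes of grammars on which exact approximation is possible. On those classes, exactness can be reached within the Pereira–Wright scheme by changing only the stack congruence.

## 2 The Approximation Method

### 2.1 Depth

For $L\subseteq\Sigma^*$, write $u\equiv v$ if $xuz\in L\Leftrightarrow xvz\in L$ for all strings $x,z$. The classes $[u]$ form the *syntactic monoid* $M$. The language is regular just when $M$ is finite, and then its minimal deterministic automaton (DFA) has at most $|M|$ states.

The step from $u$ to $ua$, for a letter $a$, is *reversible* if $uav\equiv u$ for some string $v$. The *depth* of $L$ is the supremum of the number of irreversible steps between successive prefixes of a string. Equivalently, it is the supremum of the lengths $h$ of chains of principal right ideals
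$$m_0M\supsetneq m_1M\supsetneq\cdots\supsetneq m_hM .$$

For example, $S\to aS\mid Sb\mid c$ generates $a^*cb^*$, which has depth 3. A longest chain comes from the strings $\epsilon,a,ac,acc$. A cofinite language whose longest excluded string has length $n$ has depth at least $n$. The regular languages of depth 0 are the *group languages*, those for which $M$ is a finite group.

**Theorem 1.** *There is a total computable function $B(G,h)$ with the following property. If the CFG $G$ generates a regular language of depth at most $h$, then the syntactic monoid of that language has at most $B(G,h)$ elements.*

A monoid is *torsion* if every element has an idempotent positive power. The proof of Theorem 1 also gives a criterion for regularity.

**Theorem 2.** *A context-free language is regular if and only if its syntactic monoid is torsion and has no infinite strictly descending chain of principal right ideals.*

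Both theorems follow from the next one, which assumes neither regularity nor bounded depth. A *subgroup* of $M$ is a subsemigroup that is a group. Its identity need not be $[\epsilon]$.

**Theorem 3.** *There is a total computable function $\gamma(G,\ell)$ with the following property. For every CFG $G$, every torsion subgroup of the syntactic monoid of $L(G)$ that is generated by classes of strings of length at most $\ell$ has at most $\gamma(G,\ell)$ elements.*

### 2.2 The Algorithm

The input is a CFG $G$ and an integer $h\ge0$.

1. Compute $B(G,h)$.
2. List the DFAs with at most $B(G,h)$ states that accept a superset of $L(G)$. This inclusion is decidable. Let $\mathcal D$ be their product automaton, accepting the intersection of their languages.
3. Unfold the LR(0) recognizer of $G$ by the stack congruence associated with $\mathcal D$ in Section 3.1, and flatten the result.

The automaton $\mathcal D$ could itself serve as the output. Step 3 shows that the original scheme is flexible enough to match it.

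**Corollary 1.** *The algorithm always terminates and is sound. It is exact whenever $L(G)$ is regular and has depth at most $h$. For any class $\mathcal G$ of CFGs generating regular languages, the following are equivalent:*

- *Some algorithm terminates with a sound approximation on every CFG and is exact on $\mathcal G$.*
- *Some total computable function $h(G)$ bounds the depth of $L(G)$ for all $G\in\mathcal G$.*

## 3 Formal Properties

Soundness is easy. Most of this section proves Theorem 3, by the following plan.

In a torsion group, suitable powers of any string $t$ represent the identity. They can therefore be inserted into a sentence, and the grammar must parse them. We construct $t$ so that any nonterminal deriving a long piece of a power of $t$ also derives representatives of an entire coset of a subgroup of computable finite index. The language then cannot distinguish the elements of that subgroup. The string $t$ is constructed one strongly connected component of the grammar at a time.

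We write $L_A$ for the language of a nonterminal $A$, and use three standard facts.

- Context-free languages are effectively closed under inverse homomorphism, quotient by a string on either side, and intersection with a regular set. So are linear languages. Emptiness and finiteness of context-free languages are decidable [1].
- Every context-free language without $\epsilon$ has a computable grammar in *double Greibach form*, in which each right-hand side begins and ends with a terminal [16].
- It is decidable whether a finite subset of a finitely generated free group generates a subgroup of finite index. If it does, the coset table is computable [20]. Normal cores and intersections of finite-index subgroups are thus computable, as is the finite list of subgroups of a given index.

### 3.1 Soundness

We recall the construction of [14]. An LR(0) stack spells a string $\alpha$ of grammar symbols. A *stack congruence* is an equivalence on the stacks at each state that is preserved by pushing a symbol. The unfolded machine has one state for each class, and a transition function $\delta$ induced by pushing.

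Flattening keeps the terminal transitions. It adds an $\epsilon$-transition from $\delta(p,\alpha)$ to $\delta(p,A)$ whenever the state $p$ contains the dotted rule $A\to\cdot\,\alpha$. For every stack congruence, the flattened machine accepts a superset of $L(G)$ [14, Proposition 2].

Given a DFA $\mathcal D$, let $R(\alpha)$ be the set of states that $\mathcal D$ reaches from its initial state on terminal strings derived from $\alpha$. Declare two stacks at the same LR(0) state equivalent if they have the same set $R$. Since $R(\alpha X)$ depends only on $R(\alpha)$ and $X$, this is a stack congruence with finitely many classes.

**Proposition 1.** *If $L(G)\subseteq L(\mathcal D)$, the resulting flattened machine $\mathcal F$ satisfies $L(G)\subseteq L(\mathcal F)\subseteq L(\mathcal D)$.*

**Proof.** Only the second inclusion needs proof. Each unfolded state $p$ carries a set $R(p)$. We claim that if $\mathcal F$ reaches $p$ on $w$, then the state of $\mathcal D$ after $w$ lies in $R(p)$.

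This holds initially and is preserved by terminal transitions. It is preserved by $\epsilon$-transitions because a rule $A\to\alpha$ gives $R(\delta(p,\alpha))\subseteq R(\delta(p,A))$.

The only stack at the final LR(0) state spells the start symbol $S$, and every state in $R(S)$ is accepting. $\square$

### 3.2 Full Sets and Witnesses

Let $\Delta$ be a nonempty finite alphabet, and let $F=F(\Delta)\supseteq\Delta^*$ be the free group on it. Strings never contain inverse letters.

A finite set $W\subseteq\Delta^+$ is *full* if it generates a subgroup of finite index in $F$. A *refinement* of $W$ is a full set contained in $W^+$. Let $\operatorname{Fact}(W)$ be the set of factors (contiguous substrings) of strings in $W^*$, and put $\operatorname{Fact}(z)=\operatorname{Fact}(\{z\})$. We say that $W$ *avoids* a language $\Lambda$ if $\Lambda\cap\operatorname{Fact}(W)$ is finite.

For $s\in\Delta^+$ put
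$$W[s]=\{s\}\cup\{sw:w\in W\}.$$
If $W$ is full, so is $W[s]$. It is a refinement of $W$ when $s\in W^+$.

**Lemma 1.** *Let $W$ be full, and let $E$ be a subgroup of $F$.*

*(a) If $E$ has finite index, then $W$ has a refinement contained in $E$.*

*(b) If $E$ has infinite index and $\mathcal C$ is a finite set of cosets $Eg$, then some $s\in W^+$ is a factor of no string whose prefixes all lie in $\bigcup\mathcal C$.*

**Proof.** (a) We may assume that $E$ is normal. The image of $W^*$ in $F/E$ is a group. Choose representatives $r\in W^*$ of its elements, with $\epsilon$ representing the identity. For each $r$ choose $\bar r\in W^*$ with $r\bar r\in E$.

Take the nonempty strings among all $r\bar r$ and $rw\overline{r'}$, where $w\in W$ and $r'$ represents $rw$. They lie in $E$. The group they generate contains the Schreier generators $rwr'^{-1}$ of $\langle W\rangle\cap E$, so they form a full set.

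(b) For each $g$, the set of cosets $\{Egw:w\in W^*\}$ is infinite. Otherwise $W$ would permute it, and $g^{-1}Eg$ would contain a finite-index subgroup of $\langle W\rangle$.

List $\mathcal C$ as $C_1,\dots,C_n$. Choose $s_1,\dots,s_n\in W^+$ successively, each a prefix of the next, so that $C_is_i\notin\mathcal C$. Put $s=s_n$. If $x\in C_i$, the prefix $xs_i$ of $xs$ lies outside $\bigcup\mathcal C$. $\square$

The *hull* of $\Lambda\subseteq\Delta^*$ is
$$\operatorname{hull}(\Lambda)=\{g\in F:\ \eta(g)\in\eta(\Lambda)\text{ for every homomorphism }\eta\text{ from }F\text{ to a torsion group}\}.$$

A *witness* for $\Lambda$ is a triple $(W,N,c)$, where $W$ is full, $N$ is a normal subgroup of finite index in $F$, and
$$yN\subseteq\operatorname{hull}(\Lambda)\qquad\text{for all }y\in\Lambda\cap\operatorname{Fact}(W)\text{ with }|y|>c .$$
A witness remains one if we refine $W$, shrink $N$ to another normal subgroup of finite index, or increase $c$. If $W$ avoids $\Lambda$, then $(W,F,c)$ is a witness for large $c$. We say that a witness *refines* $W$ if its full set does.

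We will show that every context-free language has a computable witness. Two properties of hulls are used throughout. First, if $N$ is normal and $A\Rightarrow^*uBv$ with $u,v\in\Delta^*$, then
$$yN\subseteq\operatorname{hull}(L_B)\quad\Longrightarrow\quad uyvN\subseteq\operatorname{hull}(L_A).\tag{1}$$

Second, let $P_A\le F\times F$ be generated by the pairs $(u,v^{-1})$ with $A\Rightarrow^*uAv$ and $u,v\in\Delta^*$. These pairs form a monoid. For a torsion group $H$, their image in $H\times H$ is therefore already a group, and equals the image of $P_A$. Hence
$$(g,g')\in P_A,\ \ y\in L_A\quad\Longrightarrow\quad gyg'^{-1}\in\operatorname{hull}(L_A).\tag{2}$$

The next lemma lets us treat a full set as an alphabet. Let $\Theta$ have one letter for each member of $W$, and let $\theta:F(\Theta)\to F$ be the corresponding homomorphism. For a suffix $p$ and a prefix $q$ of members of $W$, put
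$$\Lambda_{p,q}=\{w\in\Theta^*:\ p\,\theta(w)\,q\in\Lambda\}.$$
These finitely many languages are effectively context-free, or linear, when $\Lambda$ is.

**Lemma 2.** *From a common witness $(W',N',c')$ for the languages $\Lambda_{p,q}$ one can compute a witness for $\Lambda$ that refines $W$. If a full set $W'$ avoids every $\Lambda_{p,q}$, then the refinement $\theta(W')$ avoids $\Lambda$.*

**Proof.** The map $\theta$ sends finite-index subgroups to finite-index subgroups. So $\theta(W')$ is full, and the normal core $N$ of $\theta(N')$ in $F$ has finite index.

Let $b$ be the greatest length of a member of $W$. Any $y\in\Lambda\cap\operatorname{Fact}(\theta(W'))$ longer than $(c'+2)b$ has the form $p\theta(w)q$, with $w\in\Lambda_{p,q}\cap\operatorname{Fact}(W')$ and $|w|>c'$. Taking $c'$ large proves the second assertion. For the first,
$$yN=p\,\theta(w)N\,q\subseteq p\,\theta(\operatorname{hull}(\Lambda_{p,q}))\,q\subseteq\operatorname{hull}(\Lambda).\qquad\square$$

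### 3.3 Linear Grammars

We may assume that the rules have the forms $A\to aB$, $A\to Ba$ and $A\to\epsilon$. A *run* is a derivation $A\Rightarrow^*uBv$, with *labels* $u$ and $v$. We picture a left head reading $u$ forwards and a right head reading $v$ backwards. Each step moves one head by one letter.

For $z\in\Delta^+$, we define an automaton $\mathcal N_z$ that describes the left head while the right head reads powers of $z$. Its states are the pairs $(A,i)$, with $i$ taken modulo $|z|$.

- A rule $A\to aB$ gives edges $(A,i)\to(B,i)$ with label $a$ and weight 0.
- A rule $A\to Ba$ gives an edge $(A,i)\to(B,i-1)$ with label $\epsilon$ and weight $1/|z|$ whenever $a$ is the $i$th letter of $z$.

An automaton is *complete* if every string labels some path in it. This is decidable.

**Lemma 3.** *If $\mathcal N_z$ is complete, one can compute a nonterminal $A$ and a normal subgroup $N$ of finite index such that $yN\subseteq\operatorname{hull}(L_A)$ for all $y\in L_A$.*

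**Proof.** Some strongly connected component $\mathcal K$ is complete. Otherwise, concatenate one missing string for each component. A sufficiently high power of the result labels no path in $\mathcal N_z$.

Let $\mathcal K$ have $n$ states, and fix a base state $(A,i)$ in it. From now on $z$ denotes the rotation of $z$ that ends at position $i$. A closed path at the base with label $g$ has an integer weight $j\ge0$, and gives $A\Rightarrow^*gAz^j$. Let $D\le F\times\mathbb Z$ be generated by these pairs $(g,j)$. By (2),
$$(g,j)\in D,\ \ y\in L_A\quad\Longrightarrow\quad gyz^j\in\operatorname{hull}(L_A).\tag{3}$$

A finite generating set of $D$ is computable. Fix a path from the base to each state and a path back, both empty for the base itself. It suffices to take the closed paths made of an outward path, at most one further edge, and a return path.

Let $U$ be the projection of $D$ to $F$. All paths from the base to a state $\kappa$ of $\mathcal K$ have labels in one coset $U_\kappa=Ug$, since they can be closed by the same return path. Every string is a factor of the label of a path in $\mathcal K$ from the base. By Lemma 1(b), $U$ has finite index.

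We claim that for every $y\in F$ there are $m>0$ and $j\ge0$ with
$$(yz^my^{-1},\,j)\in D.\tag{4}$$
Conjugation inside $D$ shows that a pair $m,j$ that works for $y$ works for the whole coset $Uy$.

Choose $e>0$ such that $z^e$ lies in the normal core of $U$. Strings act transitively on the finitely many cosets of $U$. Treating the cosets one at a time, we can therefore build a string $x$ with the following property: for every coset $C$, some prefix of $x$ has the form $x'z^{en}$ with $Cx'=Uy$.

The string $x$ labels a path in $\mathcal K$. Apply the property to the coset of its first state. The $n+1$ states reached after $x',x'z^e,\dots,x'z^{en}$ all have coset $Uy$, and two of them coincide. So some state $\kappa$ with $U_\kappa=Uy$ carries a closed path with label $z^m$, $m>0$, and weight $j\ge0$.

Go from the base to $\kappa$ and back, once with this loop and once without it. The quotient of the two resulting elements of $D$ is $(y'z^my'^{-1},j)$ with $y'\in Uy$. This proves (4).

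By enumerating $D$, find $m,j$ for each coset, and let $r$ be the product of the positive integers $m+j$. The projection of $D\cap(F\times r\mathbb Z)$ has index at most $r[F:U]$ in $F$. Let $N$ be the intersection of all subgroups of at most that index.

Take $y\in L_A$ and $g\in N$, with $m,j$ chosen for $Uy$. Then $(g,(m+j)k)\in D$ for some integer $k$. Multiplying by the $(-k)$th power of (4) gives
$$(g\,yz^{-mk}y^{-1},\ mk)\in D .$$
By (3), $gy\in\operatorname{hull}(L_A)$. Since $Ny=yN$, we are done. $\square$

The mirror image of Lemma 3, with the two heads exchanged, holds by symmetry.

**Proposition 2.** *Given a linear grammar and a full set $W$, one can compute a witness for its language that refines $W$.*

**Proof.** By Lemma 2, it suffices to compute some common witness for all nonterminals of a linear grammar over an arbitrary alphabet $\Delta$. We use induction on the number of nonterminals. If there are none, there is nothing to prove.

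Suppose we find $z$ for which $\mathcal N_z$ or its mirror analogue is complete. Take $A$ and $N$ from Lemma 3, delete $A$ and all rules involving it, and compute a witness $(W',N',c)$ for what remains. Then $(W',N\cap N',c)$ is a witness for the original grammar, because (1) handles the derivations that use $A$.

If neither automaton for $z$ is complete, we can compute a nonempty string $f(z)$ such that no run has one label in $\operatorname{Fact}(z)$ and the other containing $f(z)$. Start with a letter $z_0$ and put
$$z_1=f(z_0),\qquad z_2=z_1f(z_1),\qquad z_3=z_2f(z_2).$$
If any of these steps meets a complete automaton, the previous paragraph applies. Otherwise we have two facts.

(i) No run has one label empty and the other containing $z_1$.

(ii) For some computable $k$, no run of $k$ steps has one label in $\operatorname{Fact}(z_i)$ and the other in $\operatorname{Fact}(z_j)$, where $1\le i<j\le3$.

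For (ii), the label in $\operatorname{Fact}(z_j)$ is shorter than $2|z_j|$, since $z_j$ contains $f(z_i)$. In a long run, the other head therefore makes $2|z_i|$ consecutive moves. It then reads $z_1$, contrary to (i).

Put $k_0=2|z_3|+2$, and assume $k\ge k_0$. Define
$$s=z_1^{4k+1}z_2^{4k+1}z_3^{4k+1},\qquad T=4k+k_0|s|,\qquad W'=\Delta[s^{3T}].$$
We show that $W'$ avoids every $L_A$.

A string of $W'^*$ consists of *zones* $z_i^{4k+1}$, of types $i=1,2,3$, and *extra letters*. Any two extra letters are separated by at least $3T$ other letters. Consider a run with both labels in $\operatorname{Fact}(W')$, and fix an occurrence of each label in such a string. Every factor of length $k_0$ contains $z_1$. By (i), each head therefore moves at least once in any $k_0$ consecutive steps.

Suppose that some $T$ consecutive steps read no extra letter. During the middle $k_0|s|$ of them, the left head reads at least $|s|$ letters. So at one of those steps it reads the first letter of a zone of type 2. Let $I_1$ be the $2k$ steps before that step, and $I_2$ the $2k$ steps starting with it. The left head stays in a zone of type 1 during $I_1$, and in a zone of type 2 during $I_2$.

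During these $4k$ steps the right head changes zone at most once. It thus stays in a single zone for one half of $I_1$, and by (ii) this zone has type 1. Likewise it stays in a zone of type 2 for one half of $I_2$. So the right head passes directly from type 1 to type 2. But it moves leftwards, and the zone to the left of a zone of type 1 has type 3. This is a contradiction.

Thus any $T$ consecutive steps read an extra letter. In $3T$ steps, however, each head reads at most one. So the run has fewer than $3T$ steps, and $(W',F,3T)$ is a common witness. $\square$

### 3.4 Branching Grammars

We first consider languages that have a finite image in an infinite group.

**Lemma 4.** *Let $\pi$ be a homomorphism from $F$ onto an infinite group $Q$. If $\Lambda$ is context-free and $\pi(\Lambda)$ is finite, then every full set has a refinement that avoids $\Lambda$.*

**Proof.** In the notation of Lemma 2, $\pi\theta$ has infinite image and takes finitely many values on $\bigcup_{p,q}\Lambda_{p,q}$. By that lemma it suffices to find some full set that avoids $\Lambda$. We may assume that $\Lambda$ is infinite.

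Take a double Greibach grammar for $\Lambda\setminus\{\epsilon\}$ with no useless nonterminals and with right-hand sides of length at most $r$. A *constituent* is a terminal string derived from a nonterminal. The images of the constituents form a finite set $Y\subseteq Q$, because each $L_A$ satisfies $uL_Av\subseteq\Lambda$ for some $u,v$.

For $\ell\ge2$, a constituent of length at least $\ell$ has a factor that is a constituent of length between $\ell$ and $r\ell$. To see this, take a lowest node of its parse tree whose yield has length at least $\ell$.

*A periodic string with short constituents.* Call a string *geodesic* if no shorter string has the same image. Factors of geodesics are geodesic. There are arbitrarily long geodesics, since a finite $\pi(\Delta^*)$ would be a subgroup and so equal to $Q$.

Choose $\ell\ge2$ greater than the length of every geodesic with image in $Y$. A long geodesic contains two occurrences of the same factor of length $r\ell$. Let $z$ be the segment from the start of the first to the start of the second. Every string in $\operatorname{Fact}(z)$ of length at most $r\ell$ is then geodesic. So all constituents in $\operatorname{Fact}(z)$ are shorter than $\ell$.

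Put $\zeta=\pi(z)$ and $Z=\langle\zeta\rangle$. Call a string $a$ *bad* if arbitrarily long constituents occur in the two-sided infinite string $\cdots zz\,a\,zz\cdots$. The empty string is not bad.

*The images of bad strings lie in finitely many cosets $gZ$.* Consider an occurrence of a constituent with $\lambda$ letters to the left of the boundary between $a$ and the right tail. The parse-tree nodes that straddle this boundary form a chain. Each has as its first child a different letter to the left of the boundary, so there are at most $\lambda$ such nodes. A subtree lying wholly in the right tail has yield shorter than $\ell$. The occurrence therefore has at most $(\lambda+1)r\ell$ letters in the right tail.

The symmetric bound holds at the other boundary. So a long constituent extends far into both tails.

If $a$ is bad, there are thus constituents $pz^iaz^jq$ with $i$ arbitrarily large, where $p$ is a suffix and $q$ a prefix of $z$. Two of them have the same $p$, the same $q$ and the same image, but different exponents $i<i'$. Hence
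$$b=\zeta^i\pi(a)\zeta^j=\zeta^{i'}\pi(a)\zeta^{j'}$$
belongs to the finite set $\bigcup_{p,q}\pi(p)^{-1}Y\pi(q)^{-1}$, and satisfies $\zeta^{i'-i}b\in bZ$. For such a $b$, the double coset $ZbZ$ is a finite union of cosets $gZ$. It contains $\pi(a)$, which proves the claim.

*Suppose that $Z$ has infinite index.* The set $\{\pi(x)Z:x\in\Delta^*\}$ is infinite, since otherwise the generators would permute it and it would contain every coset. So there is a string $x$ such that neither $x$ nor any $dx$, $d\in\Delta$, is bad. Put
$$X=\{\epsilon,x\}\cup\Delta x,\qquad W=\{z^ma:a\in X\}.$$
The set $W$ generates $F$.

Choose $\ell'\ge2$ greater than the length of every constituent occurring in $\cdots zz\,a\,zz\cdots$ for $a\in X$, and take $m\ge r\ell'$. Every string in $\operatorname{Fact}(W)$ of length at most $r\ell'$ occurs in one of those infinite strings. So $\operatorname{Fact}(W)$ contains no constituent of length between $\ell'$ and $r\ell'$, and hence no longer one.

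*Suppose that $Z$ has finite index.* Then $Z$ is infinite cyclic. Lemma 1(a) gives a full set $W_0\subseteq\pi^{-1}(Z)$. For large $m$, every member of $W=W_0[z^m]$ maps to a positive power of $\zeta$.

A long string in $\operatorname{Fact}(W)$ has the form $pwq$, where $p,q$ have bounded length and $\pi(w)=\zeta^e$ with $e$ large. Since $\pi(\Lambda)$ is finite, only finitely many such strings lie in $\Lambda$. $\square$

Call a grammar *branching* if every nonterminal derives a terminal string, every nonterminal is reachable from every other, and some right-hand side has at least two occurrences of nonterminals.

**Proposition 3.** *Given a branching grammar, a nonterminal $A$ and a full set $W$, one can compute a witness for $L_A$ that refines $W$.*

**Proof.** Let $K=\{g:(g,1)\in P_A\}$. This subgroup of $F$ is recursively enumerable. Run two searches in parallel.

- Search for a finite subset of $K$ that generates a subgroup of finite index. If $N$ is its normal core, then $(W,N,0)$ is a witness by (2).
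- Search for a refinement of $W$ that avoids $L_A$. Avoidance is decidable, and the threshold $c$ can then be computed.

The first search succeeds if $K$ has finite index. We show that the second succeeds otherwise.

Let $E$ be the normalizer of $K$ in $F$. If $A\Rightarrow^*uAv$, conjugation by $(u,v^{-1})$ in $P_A$ shows that $u\in E$.

Since the grammar is branching, $A\Rightarrow^*x_1Ax_2Ax_3$ for some terminal strings $x_1,x_2,x_3$. Fix $y_0\in L_A$. Substituting $y_0$ for the second $A$ shows that $x_1\in E$. Substituting $y\in L_A$ and $y_0$ in turn for the first $A$ shows that $x_1yy_0^{-1}x_1^{-1}\in K$. Therefore
$$L_A\subseteq Ky_0.\tag{5}$$

*Suppose that $E$ has infinite index.* For each nonterminal $B$, fix a string $y_B\in L_B$ and a derivation $B\Rightarrow^*u_BAv_B$ with $u_B,v_B$ terminal. If $A\Rightarrow^*uBv$ with $u,v$ terminal, then $u\in Eu_B^{-1}$. If also $y\in L_B$, then (5), applied to $uyv$ and $uy_Bv$, gives
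$$uy\in Kuy_B\subseteq Eu_B^{-1}y_B .$$

Take a nonempty prefix of a string in $L_A$, and consider the rule that introduces its last letter. Let $B$ be the nearest nonterminal to the left of that letter in the rule, or the left-hand side if there is none. The prefix then has the form $uyx$ or $ux$, with $u,y$ as above and $x$ a terminal factor of the right-hand side.

So the prefixes of strings in $L_A$ lie in finitely many cosets $Eg$. By Lemma 1(b), some $s\in W^+$ is a factor of no string in $L_A$. Then $W[s]$ avoids $L_A$.

*Suppose that $E$ has finite index.* By Lemma 1(a), we may assume that $W$ lies in the normal core of $E$. Then $W$ normalizes every conjugate of $K$.

Apply the construction of Lemma 2 to $\Lambda=L_A$. Each subgroup $\theta^{-1}(p^{-1}Kp)$ is normal in $F(\Theta)$. It has infinite index because $K$ does and $W$ is full. By (5), $\Lambda_{p,q}$ lies in one of its cosets.

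Applying Lemma 4 successively to these languages gives a full set that avoids all of them. Lemma 2 turns it into a refinement of $W$ that avoids $L_A$. $\square$

### 3.5 Decompositions

**Proposition 4.** *Given finitely many CFGs over $\Delta$, one can compute a common witness for their languages.*

**Proof.** Take the disjoint union of the grammars and delete the nonterminals that derive no terminal string. Process the strongly connected components from the bottom up, starting with the triple $(\Delta,F,0)$.

Suppose that $(W,N,c)$ is a witness for every nonterminal already processed, and let $C$ be the next component. Increase $c$ until each processed nonterminal derives some string of length at most $c$.

In the rules of $C$, replace each occurrence of a processed nonterminal, in all possible ways, by one of its strings of length at most $c$. The resulting grammar is linear or branching. Let $L'_A\subseteq L_A$ be its languages. Repeated use of Proposition 2 or 3 gives a common witness $(W',N',c')$ for them that refines $W$.

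Let $A\in C$ and $y\in L_A\cap\operatorname{Fact}(W')$, with $|y|>c'$. If $y\in L'_A$, then $yN'\subseteq\operatorname{hull}(L_A)$. Otherwise a derivation of $y$ contains a processed nonterminal whose yield is longer than $c$. That yield lies in $\operatorname{Fact}(W)$, so (1) gives $yN\subseteq\operatorname{hull}(L_A)$.

Thus $(W',N\cap N',\max(c,c'))$ is a witness for $C$ and for all earlier components. $\square$

### 3.6 Subgroups

**Proof of Theorem 3.** Consider a nonempty set of strings of length at most $\ell$. Let $\Delta$ be a new alphabet with one letter for each of them. Let $\psi:(\Sigma\cup\Delta)^*\to\Sigma^*$ fix $\Sigma$ and send each new letter to its string.

Construct a double Greibach grammar for $L'=\psi^{-1}(L(G))\setminus\{\epsilon\}$. Compute a common witness $(W,N,c)$ for the languages $L_A\cap\Delta^*$ of its nonterminals. Define $\gamma(G,\ell)$ as the largest index $[F:N]$ obtained from the finitely many choices of the set of strings. This function is computable and nondecreasing in $\ell$.

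Now suppose that the classes of the chosen strings generate a torsion subgroup $H$ of $M$. There is a homomorphism $\eta:F\to H$ with $\eta(w)=[\psi(w)]$ for $w\in\Delta^+$. Since $H$ is torsion, $\eta(\Delta^+)=H$. We show that $N\subseteq\ker\eta$.

Consider the finite unions of finite products of single letters and languages $L_A$, with the empty product allowed. By the double Greibach form, this family is closed under quotient by a letter on either side.

Let $w\in\Delta^+$ and $x,z\in\Sigma^*$ satisfy $xwz\in L'$. The language
$$\{v:\ xwvz\in L'\}$$
belongs to that family. Choose $t\in W$. The language contains $t^m$ for every multiple $m$ of the order of $\eta(t)$.

The products in the finite union have boundedly many terms. So for a large multiple $m$ there are a nonterminal $A$ and a factorization $t^m=pyq$ with
$$y\in L_A,\qquad |y|>c,\qquad xwp\,L_A\,qz\subseteq L'.$$

Let $g\in N$. Since $y\in\operatorname{Fact}(W)$, there is $y'\in L_A\cap\Delta^*$ with $\eta(y')=\eta(y\,qgq^{-1})$. Then $xwpy'qz\in L'$, and
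$$\eta(wpy'q)=\eta(wt^mg)=\eta(w)\eta(g).$$

Thus every context $(x,z)$ that accepts an element $a\in H$ also accepts $a\eta(g)$. Applying this to $a\eta(g)$ and $g^{-1}$ gives the converse. Elements of $M$ accepted in the same contexts are equal, so $a\eta(g)=a$. Hence $g\in\ker\eta$, and $|H|\le[F:N]$. $\square$

### 3.7 Exactness

Fix $G$ and write $\gamma(\ell)$ for $\gamma(G,\ell)$. Call a string *minimal* if no shorter string is equivalent to it. Factors of minimal strings are minimal.

A string $v$ is an *expansion* of a nonempty string $u$ if
$$v=us_1\cdots s_k,\qquad\text{each }s_i\text{ ends with }u,\qquad k>\gamma\bigl(2\max_i|s_i|\bigr).$$
This relation is decidable.

**Lemma 5.** *If $M$ is torsion and the minimal string $v$ is an expansion of $u$, then $[v]M\subsetneq[u]M$.*

**Proof.** We use a standard property of torsion monoids: if $x\in My$ and $y\in MxM$, then $Mx=My$. Indeed, write $x=ay$ and $y=bxd$, so that $y=(ba)^nyd^n$ for all $n$. When $(ba)^n$ is idempotent, this gives $y=(ba)^ny\in Mx$.

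Suppose that $[v]M=[u]M$. The strings $s_i$ and $us_i$ are factors of $v$ and end with $u$. By the property above,
$$M[s_i]=M[us_i]=M[u].$$
By induction, $Mx=M[u]$ for every $x$ in the semigroup $X$ generated by the classes $[s_i]$. Consequently $xf=x$ for every $x\in X$ and every idempotent $f\in X$.

Let $e$ be the idempotent power of $[s_1]$. Then $eX$ is a torsion monoid with identity $e$. An idempotent $f\in eX$ satisfies $f=ef=e$, so $eX$ is a group.

This group is generated by the elements $e[s_i]$. Since $e[s_1]=[s_1]e=[s_1]$, it is also generated by $[s_1]$ and the classes $[s_1s_i]$. By Theorem 3 it has fewer than $k$ elements. But it contains $[s_1],[s_1s_2],\dots,[s_1\cdots s_k]$, and these are distinct because $v$ is minimal. This is a contradiction. $\square$

An infinite string is *uniformly recurrent* if each of its factors recurs with bounded gaps. For every infinite string over a finite alphabet, there is a uniformly recurrent one whose factors all occur in it [5].

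In a uniformly recurrent string, every nonempty prefix $u$ has an expansion that is again a prefix. To obtain it, cut after successive nonoverlapping occurrences of $u$. The pieces $s_i$ can be taken of bounded length, and there are arbitrarily many of them. We conclude:

(∗) Every infinite string has nonempty factors $u_0,u_1,u_2,\dots$ such that each $u_{i+1}$ is an expansion of $u_i$.

**Proof of Theorem 2.** A finite monoid satisfies both conditions. Conversely, suppose that $M$ is torsion and infinite. There are infinitely many minimal strings, so König's lemma gives an infinite string whose factors are all minimal. By (∗) and Lemma 5, $M$ has an infinite strictly descending chain of principal right ideals. $\square$

**Proof of Theorem 1.** Call a string *$h$-deep* if it is the last term of a sequence $u_0,\dots,u_{h+1}$ of nonempty strings, each an expansion of the one before. This property is decidable.

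By (∗) and König's lemma, there is an $n$ such that every string of length $n$ has an $h$-deep factor. Such an $n$ exists for every $G$ and $h$, and can be found by search. Put
$$B(G,h)=\sum_{i<n}|\Sigma|^i .$$

If $L(G)$ is regular and has depth at most $h$, Lemma 5 shows that no minimal string is $h$-deep. All minimal strings are then shorter than $n$, so $|M|\le B(G,h)$. $\square$

**Proof of Corollary 1.** Each step of the algorithm terminates, and Proposition 1 gives soundness. If $L(G)$ is regular and has depth at most $h$, its minimal DFA is listed in step 2. Then $L(\mathcal D)=L(G)$, and Proposition 1 gives exactness.

Given a computable depth bound on $\mathcal G$, we run the algorithm with that bound. Conversely, given an algorithm exact on $\mathcal G$, let $h(G)$ be the depth of the language accepted by its output. This is computable from the output automaton. $\square$

## 4 Examples

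Taking $h=0$ gives one algorithm that is sound for every CFG and exact for every CFG generating a group language.

Even here the automata can be doubly exponential in a parameter of the grammar. Let $a$ act on $\{0,\dots,2^n-1\}$ by adding 1 modulo $2^n$, and let $b$ exchange 0 and 1. Let $L_n$ consist of the strings whose permutation sends some number in the lower half to the upper half.

A pushdown automaton with $O(n)$ states can guess that number, keep it in binary on its stack, and update it. So $L_n$ has a CFG of size polynomial in $n$. The letters generate the full symmetric group, and the states of the minimal DFA correspond to the possible images of the lower half. There are $\binom{2^n}{2^{n-1}}$ of them.

For unambiguous grammars, Theorem 1 gives a decision procedure. It is decidable whether an unambiguous CFG generates the language of a given DFA [18]. We can therefore test every DFA with at most $B(G,h)$ states, and compute the depth of any that matches.

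**Corollary 2.** *Given an unambiguous CFG $G$ and an integer $h$, it is decidable whether $L(G)$ is a regular language of depth at most $h$. In particular, it is decidable whether $L(G)$ is a group language.*

## 5 Informal Analysis

Neither condition in Theorem 2 can be dropped. The strings with equally many $a$'s and $b$'s form a nonregular context-free language with syntactic monoid $\mathbb Z$, which has only one right ideal. The strings that are not prefixes of the Thue–Morse sequence also form a nonregular context-free language [2, 10]. Its syntactic monoid is torsion, because the sequence contains no cube.

Context-freeness is needed too. The Grigorchuk group is an infinite finitely generated torsion group, and its nonidentity strings form an indexed language [8]. That group is the syntactic monoid of the language. Theorems 2 and 3 thus fail for indexed grammars.

The algorithm is not a practical compiler. Proposition 3 uses a search for which we have proved termination but no time bound. The number $h$ must also be supplied: by Theorem 1 and Ullian's theorem, no algorithm computes a depth bound for all CFGs of regular languages.

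Finally, Corollary 1 says when *some* algorithm is exact. It does not characterize the grammars on which the particular loop-collapsing congruence of [14] is exact.

## 6 Related Work and Conclusions

Earlier guarantees of exact conversion restrict the grammar or the alphabet. The approximation methods of Pereira and Wright [14] and Nederhof [13] are exact under restrictions on recursion. Stearns [21] and Valiant [23] bound the automaton for a regular language given by a deterministic pushdown automaton. Pighizzini, Shallit and Wang [15] bound it for grammars over one letter. Theorem 1 allows every grammar and alphabet, and restricts only the language. Ehrenfeucht, Haussler and Rozenberg [6] connected regularity with unavoidable factors for unitary grammars, a theme that reappears in our use of avoidance.

The closest predecessors of Theorem 3 concern two special languages attached to a group.

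- For word problems, Muller and Schupp [12] characterized the context-free case. Sénizergues and Weiß [19], improving earlier work of Sénizergues, bound the finite subgroups in terms of the grammar. The observation in Lemma 4 that constituents have finitely many images comes from this tradition.
- Groups whose nonidentity strings form a context-free language were introduced by Holt, Rees, Röver and Thomas [7]. Bishop, Bodart, Issini and Perego [3] bound the orders of their finite *cyclic* subgroups. For one such group, Thompson's $V$, Röver [17] proved that finitely generated torsion subgroups are finite.

Theorem 3 covers any number of generators and any context-free language, with a bound computable from the grammar.

Section 3.7 is an effective form, for torsion monoids, of a finiteness theorem of Hotzel [9] and its extension by de Luca and Varricchio [5]. The use of uniformly recurrent strings there follows the latter authors. Those theorems assume that the relevant subgroups are finite, which is what Theorem 3 supplies.

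Two questions remain. The first is whether the bound for group languages can be made elementary. The second is whether regularity is decidable for unambiguous grammars with no depth bound given [4], which we have not settled. By Corollary 2 it is enough to bound depth computably for unambiguous grammars of regular languages.
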